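# Rounding Symmetric Half-Integer Matrices by Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric half-integer matrix with integer row sums can be rounded to a symmetric integer matrix with the same row sums, provided each diagonal element may move by up to one. The known proofs trace alternating cycles or Euler tours, or analyze an extreme point. We give a proof that rests on a single observation: if two integer vectors of $\ell_1$-norm at most two are nonzero in a common coordinate, then their sum or their difference again has norm at most two. The proof uses no graph, no parity argument and no outside theorem, and it yields a linear-time algorithm. We also give a short verification of the original rounding procedure, with a misprint corrected, and extend the result to real symmetric matrices whose row sums and diagonal are integer.

&nbsp;

Replacing the elements of a matrix by nearby integers while retaining its totals is known as *matrix rounding*. When only row and column sums matter, this is a network flow problem, as Bacharach [3] showed. When the matrix must also stay symmetric, an exact rounding need not exist.

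The paper *Variations on Matrix Balancing for Telecommunication Demand Forecasting* [8] meets this difficulty in forecasting two-way traffic. It solves an integer flow problem and averages the solution with its transpose, which leaves a symmetric half-integer matrix. Its main rounding result, Theorem 6, says that this matrix can be made integer, keeping its symmetry and row sums, without changing any diagonal element by more than one.

In this paper, we give a simpler proof of that result. Section 1 describes the problem. Section 2 reviews earlier arguments and presents ours, which is complete in Section 2.2. Section 3 returns to the particular procedure and the application in [8].

## 1 The Symmetric Rounding Problem

A matrix $X$ is *half-integer* if $2X$ is integer. We are given a symmetric half-integer $n\times n$ matrix $X$ with integer row sums, and we want a matrix $Y$ such that:

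1. $Y$ is symmetric and integer;
2. $Y$ has the same row sums as $X$;
3. each off-diagonal element is rounded to a nearest integer; and
4. each diagonal element moves by at most one, and an integer diagonal element never decreases.

The second half of condition 4 is not in the statement of [8, Theorem 6]. However, the proof there gives it, and it is needed to keep forecasts nonnegative, so we require it too. That proof also takes the diagonal of $X$ to be integer, as it is in the application. Our main theorem does not need this assumption.

Some movement of the diagonal is unavoidable. The following example comes from [8]:

$$X=\begin{bmatrix}0&3/2&3/2\\ 3/2&0&1/2\\ 3/2&1/2&0\end{bmatrix}. \tag{1}$$

Its elements total 7, whereas those of a symmetric integer matrix with zero diagonal have an even total.

We call $\{i,j\}$ a *fractional pair* if $i\ne j$ and $x_{ij}$ is not an integer. The $i$th unit vector is denoted $e_i$. Rounding $x_{ij}$ and $x_{ji}$ together changes the vector of row sums by $\pm\frac12(e_i+e_j)$. The problem is therefore to choose one sign for each fractional pair.

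## 2 Making Things Cancel

### 2.1 A brief review of rounding arguments

The proofs that we know are of three kinds.

- **Alternating cycles.** The proof in [8] grows two mirror-image paths through the matrix. It shows by parity that they close, treats two ways of closing, and uses an indicator vector to keep diagonal changes from accumulating. Alternate rounding of a symmetrized flow also appears in Anstee's $b$-matching algorithm [2].
- **Euler tours.** The shortest earlier proof known to us is folklore; Ghaffari *et al.* [5, Section 1] recount it in terms of edge colorings. One forms the graph of fractional pairs and checks that its degrees are even, adding a dummy node if they are not. One then applies Euler's theorem to each component and rounds alternately along the tour. An even tour leaves no error, and an odd tour leaves an error at its starting node.
- **Linear dependence.** Alon and Wei [1, Lemma 4.1], following Beck and Fiala [4], treat arbitrary real edge weights. They move along solutions of linear systems until the fractional edges form only odd cycles and isolated edges, which are then rounded.

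Each argument finds a global structure in a graph. Ours repeats one local step, in any order.

That step has precedents. Committing two items to opposite signs and replacing them by their difference is the differencing method of Karmarkar and Karp [6], and passing to a sum or difference is a familiar device in vector balancing. The vectors we use are the incidence vectors of signed graphs (see [9]). In that language, the step is a signed form of the classical splitting off of two adjacent edges. The closest earlier use we know is in [5, Section 2], where repeated splitting off builds path decompositions for distributed degree splitting. We claim neither the operation nor the bounds as new. Our contribution is to observe that, when the operation is stated for vectors, the whole theorem follows from one inequality.

### 2.2 The proof

Call a vector $v\in\mathbb Z^n$ *short* if $\|v\|_1=\sum_i|v_i|\le 2$.

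**Lemma 1** *Any finite list of short vectors can be given signs $\pm1$ so that every coordinate of the signed sum lies in $\{-1,0,1,2\}$.*

(Proof.) We use induction on the length of the list. Suppose that two of its members, $u$ and $v$, are nonzero in a common coordinate. In one of $u+v$ and $u-v$, the two contributions to this coordinate have opposite signs, so that vector has norm at most

$$\|u\|_1+\|v\|_1-2\le 2 .$$

Put it in place of $u$ and $v$. A signed sum of the new list is a signed sum of the old one, so induction applies.

Otherwise, each coordinate is nonzero in at most one member of the list. Give the sign $-1$ to members of the form $-2e_i$, and $+1$ to the rest. ∎

**Theorem 1** *Let $X$ be a symmetric half-integer matrix with integer row sums. Then there is a symmetric integer matrix $Y$ with the same row sums such that*

$$|y_{ij}-x_{ij}|\le\tfrac12\quad(i\ne j),\qquad -\tfrac12\le y_{ii}-x_{ii}\le 1 .$$

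(Proof.) Apply Lemma 1 to the vectors $e_i+e_j$, one for each fractional pair. Let $\varepsilon_{ij}$ be the signs and $s$ the signed sum. For each fractional pair and each diagonal element, set

$$y_{ij}=y_{ji}=x_{ij}-\tfrac12\varepsilon_{ij},\qquad y_{ii}=x_{ii}+\tfrac12 s_i, \tag{2}$$

and leave the other elements alone. Then $Y$ is symmetric and satisfies the bounds. Row $i$ loses $s_i/2$ off the diagonal and regains it on the diagonal, so its sum is unchanged. This sum and the off-diagonal elements of the row are integers, so $y_{ii}$ is an integer as well. ∎

Conditions 1–4 follow, because an integer cannot move to another integer by a step of at most one half. For the same reason, off-diagonal zeros remain zero. Moreover, $Y$ is nonnegative whenever $X$ is, since its elements are then integers no smaller than $-\frac12$.

For the matrix (1), two cancellations suffice:

$$(e_1+e_2)-(e_2+e_3)=e_1-e_3,\qquad (e_1-e_3)+(e_1+e_3)=2e_1 .$$

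Thus $x_{12}$ and $x_{13}$ go down, $x_{23}$ goes up, and $x_{11}$ gains one, giving

$$Y=\begin{bmatrix}1&1&1\\1&0&1\\1&1&0\end{bmatrix}.$$

### 2.3 Finding the signs

Algorithm 1 carries out the induction in Lemma 1, reading the vectors one at a time.

```
Input: short vectors v[1], ..., v[k]. Start with an empty pool.
For a = 1, ..., k:
    While some v[b] in the pool shares a nonzero coordinate with v[a]:
        Choose t = +1 or -1 so that v[a] + t v[b] is short.
        Replace v[a] by v[a] + t v[b].
        Remove v[b] from the pool and record (a, b, t).
    Put v[a] in the pool.
For each v[a] in the pool:
    Set sign[a] = -1 if v[a] has a coordinate -2, and +1 otherwise.
For each record (a, b, t), latest first:
    Set sign[b] = t sign[a].
```

Algorithm 1: *Signing by Cancellation*

**Proposition 1** *Given the list of the $k$ fractional pairs of $X$, the rounding in Theorem 1 can be performed in $O(n+k)$ operations.*

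(Proof.) The algorithm makes the replacements of Lemma 1 and then undoes them to recover the signs. Store each vector by its at most two nonzero coordinates. The vectors in the pool have disjoint supports, so an array indexed by coordinates finds $v[b]$ in constant time. Each replacement removes a vector for good, so there are at most $k$ replacements. Finally, (2) takes $O(n+k)$ operations. ∎

## 3 Balancing Revisited

Nothing in this section is needed for Theorem 1. We include it to cover two further assertions of [8]: that the procedure given there finds a rounding, and that every feasible continuous instance has one.

### 3.1 The original procedure

The Symmetric Rounding procedure of [8] amounts to one particular order of cancellation. Written in terms of indices, an iteration selects a fractional pair $\{i_0,i_1\}$ and sets $m=i_0$. While $i_t\ne m$, it selects a fractional pair $\{i_t,i_{t+1}\}$ not yet used, taking $i_{t+1}=m$ if possible. On reaching $i_\ell=m$, it rounds the $\ell$ selected pairs in alternating directions, as follows.

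- If $\ell$ is even, it starts upward and leaves the diagonal alone.
- If $\ell$ is odd and $x_{mm}$ has its initial value, it starts downward and adds one to $x_{mm}$.
- If $\ell$ is odd and $x_{mm}$ is above its initial value, it starts upward and subtracts one from $x_{mm}$.

The directions for odd $\ell$ are those in the proof of [8, Proposition 2]. The printed pseudocode reverses them, a misprint that would change a row sum by two.

**Proposition 2** *Let $X$ be symmetric and half-integer, with integer row sums and integer diagonal. Every run of the procedure above ends with a matrix satisfying conditions 1–4.*

(Proof.) Suppose the hypotheses hold at the start of an iteration. Canceling the selected vectors in order gives

$$w_t=\sum_{p=1}^{t}(-1)^{p-1}(e_{i_{p-1}}+e_{i_p})=e_m+(-1)^{t-1}e_{i_t}.$$

If $i_t\neq m$, then coordinate $i_t$ of $w_t$ is odd, so an odd number of the used pairs contain $i_t$. Row $i_t$ has an integer sum and hence an even number of non-integers, so an unused pair is available. The iteration therefore reaches $i_\ell=m$.

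Rounding changes the row sums by $w_\ell/2$ if it starts upward and by $-w_\ell/2$ if it starts downward. This change is zero for even $\ell$. For odd $\ell$ it is $\pm e_m$, which the change in $x_{mm}$ offsets. Each iteration thus preserves the hypotheses and the row sums, and reduces the number of fractional pairs. A diagonal element only ever takes its initial value or that value plus one. ∎

### 3.2 Continuous solutions

In [8], integer network flows lead from a continuous solution to a half-integer one. Theorem 1 can replace that step too, by the standard device of rounding one binary digit at a time (see Lovász, Spencer and Vesztergombi [7]). The resulting statement also follows from [1, Lemma 4.1].

We need one remark. For any set $R$ of rows, Theorem 1 remains true with the diagonal bounds in those rows *reversed* to $-1\le y_{ii}-x_{ii}\le\frac12$. To see this, negate the coordinates in $R$ in every vector when choosing the signs by Lemma 1. The signed sum of the original vectors then has $-2\le s_i\le1$ for $i\in R$.

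**Theorem 2** *Let $X$ be a real symmetric matrix with integer row sums and integer diagonal. Then there is a symmetric integer matrix $Y$ with the same row sums such that $|y_{ij}-x_{ij}|<1$ for $i\ne j$, and $y_{ii}-x_{ii}\in\{0,1\}$ for all $i$.*

(Proof.) For $q=1,2,4,\dots$, say that a symmetric integer matrix $Z$ *fits at scale $q$* if it has the row sums of $qX$ and

$$|z_{ij}-qx_{ij}|<1\quad(i\ne j),\qquad 0\le z_{ii}-qx_{ii}\le q .$$

For $q\ge n$, we obtain such a matrix by rounding the off-diagonal elements of $qX$ down and adding the loss in each row to its diagonal element. We want a fit at scale 1, so it suffices to pass from scale $2q$ to scale $q$.

Let $Z$ fit at scale $2q$. Then $c_i=z_{ii}/2-qx_{ii}$ lies in $\{0,\frac12,1,\dots,q\}$. Apply Theorem 1 to $Z/2$, reversing the bounds in the rows where $c_i=q$. The result has the row sums of $qX$, and off the diagonal it differs from $qX$ by less than $\frac12+\frac12$. Its $i$th diagonal element minus $qx_{ii}$ is an integer, which lies in $[q-1,\,q+\frac12]$ if $c_i=q$ and in $[-\frac12,\,q+\frac12]$ otherwise. In both cases it lies in $[0,q]$, so the result fits at scale $q$. ∎

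This rounding also preserves nonnegativity and off-diagonal zeros. Hence every instance that is balanceable in the sense of [8] has a symmetric integer solution once diagonal elements are allowed to rise by one. In matching terms, if $b$ is integer and a loopless graph has a fractional perfect $b$-matching, then it has a perfect $\bar b$-matching for some $\bar b$ with $\bar b_i\in\{b_i-1,b_i\}$ at every node.

## 4 Conclusions

The vectors $e_i+e_j$ are not closed under cancellation, but the short vectors are. Enlarging the class in this way turns the symmetric rounding theorem into a direct induction. Table 1 compares the steps that the proofs require.

| Step | Proof in [8] | Euler tour proof | Section 2.2 |
|---|---|---|---|
| Structure built | two mirror-image paths | graph, components, tours | none |
| Why the work can continue | parity of row and column visits | even degrees and Euler's theorem | one norm inequality |
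| Cases by parity of length | two | two | none |
| Why errors do not accumulate | indicator vector | one tour per component | disjoint supports |

Table 1: Ingredients of three proofs of the rounding theorem.

The Euler tour proof does give one thing that ours does not: for an integer diagonal, it changes at most one diagonal element in each component of the graph of fractional pairs. Like the procedure in [8], cancellation bounds the size of each diagonal change but does not minimize the number of changes.
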